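# A Short Analysis of Offline Actor-Critic for Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee of Powell, Kwon, Xie and Lyu for pessimistic offline actor-critic in average reward Markov decision processes (MDPs), and give two self-contained proofs. The first takes one paragraph and uses no concentration inequality. It shows that the Bellman closedness error in the theorem is always at least one, so the stated bound holds for every data set but is uninformative. The second proof does not use this fact. It establishes a more general theorem in which Bellman backups may be fitted in a larger ball than the one searched by the critic. Equal radii give the original result, and a larger radius gives $\tilde O(\varepsilon^{-2})$ sample complexity for linear MDPs with no misspecification term. The second proof uses neither covering numbers nor an imported self-normalized inequality. Its only external lemma is Hoeffding's.

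## 1 Introduction

In offline reinforcement learning (RL), a policy must be chosen from a fixed collection of transitions. The data may say little about large parts of the environment, so a natural goal is to compete with every policy that it covers well. Powell et al. [2025] pursue this goal for average reward MDPs with linear function approximation. Their critic solves a convex program to evaluate the current policy pessimistically, and their actor performs an exponential weights update. Their Theorem 5.1 bounds the sub-optimality by the sum of an uncertainty term, an optimization term and a misspecification term.

The published proof has several layers. It combines a performance difference lemma, two regression error expansions and a mirror descent analysis with a uniform concentration bound. That bound in turn requires a self-normalized martingale inequality and a covering of the softmax value class. This leads to the following question:

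> *How much of this machinery does the guarantee need?*

For the theorem as stated, none of it is needed. Averaging the Bellman operator against a stationary measure shows that the closedness error is at least one, while the sub-optimality is at most one (Theorem 5.1).

This argument is complete, but it says nothing about learning. We therefore give an independent short proof of a generalization that is informative (Theorem 5.2). One regression identity gives both pessimism and accuracy of the critic. Hoeffding's lemma then controls both the sampling noise and the actor's regret.

### 1.1 Additional Related Work

The perturbed critic is due to Zanette et al. [2021], who study episodic MDPs. The division of our second proof into pessimism, estimation error and actor regret follows their work and that of Powell et al. [2025]. Closedness between two different classes is also an existing idea. Zanette et al. [2021] allow one radius per stage. Lee and Ryu [2025] observe that undiscounted backups need not preserve a bounded range, and use a growing sequence of classes.

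Our concentration argument is a method of mixtures, as in Abbasi-Yadkori et al. [2011], with a uniform mixing measure. We compare a maximum with an integral by shrinking the domain toward the maximizer. This device comes from Blum and Kalai [1999], and Lee et al. [2024] use it to build confidence sequences. Here it is applied jointly to the test direction, the critic weights and the policy parameter. Our treatment of the actor is the classical exponential weights argument [Cesa-Bianchi and Lugosi, 2006, Chapter 2].

## 2 Notation

We write $\|x\|$ for the Euclidean norm and $\|x\|_M=\sqrt{x^\top Mx}$ for positive definite $M$. For a bounded function $v$ of the state, $Pv(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}[v(s')]$. We use Hoeffding's lemma [Hoeffding, 1963] in the following form: if $|Y|\le b$ and $t\in\mathbb R$, then

$$\log\mathbb E\,e^{tY}\le t\,\mathbb EY+t^2b^2/2. \tag{1}$$

## 3 Preliminaries

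### 3.1 Average Reward MDPs

The MDP has a possibly infinite state space, a finite set of $A$ actions, a transition kernel $P$ and rewards $r(s,a)\in[0,1]$. We take $A\ge2$, since otherwise there is only one policy. The Bellman operator of a stationary policy $\pi$ is

$$T^\pi f(s,a)=r(s,a)+\mathbb E_{s'\sim P(\cdot|s,a),\,a'\sim\pi(\cdot|s')}[f(s',a')].$$

We work in the unichain setting of Powell et al. [2025], and use only the following part of it.

**Assumption 3.1.** *Each stationary policy $\pi$ has a stationary state distribution $\mu^\pi$. Its average reward from every initial state is $J^\pi=\mathbb E_\pi[r]$, where $\mathbb E_\pi$ denotes expectation over $s\sim\mu^\pi$ and $a\sim\pi(\cdot|s)$.*

### 3.2 Offline RL

The data consist of $N\ge1$ tuples $(s_i,a_i,r_i,s_i')$ with $r_i=r(s_i,a_i)$. Given $(s_i,a_i)$ and all earlier tuples, $s_i'$ has law $P(\cdot|s_i,a_i)$. The state-action pairs may be chosen adaptively.

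### 3.3 Function Approximation

Fix features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$. For $w,\theta\in\mathbb R^d$, let

$$q_w(s,a)=\phi(s,a)^\top w,\qquad \pi_\theta(a|s)\propto e^{\phi(s,a)^\top\theta},\qquad v_{w,\theta}(s)=\sum_a\pi_\theta(a|s)q_w(s,a).$$

Then $T^{\pi_\theta}q_w=r+Pv_{w,\theta}$. For every stationary policy $\pi$, stationarity of $\mu^\pi$ gives

$$\mathbb E_\pi[T^{\pi_\theta}q_w]=J^\pi+\mathbb E_\pi[v_{w,\theta}],\qquad\text{and}\qquad \mathbb E_\pi[v_{w,\theta}]=\mathbb E_\pi[q_w]\ \text{ if }\pi=\pi_\theta. \tag{2}$$

**Definition 3.2.** *For radii $R\ge B>0$, the realizability and closedness errors are*

$$\kappa=\sup_\theta\ \min_{\|w\|\le B,\ |\lambda|\le1}\|q_w+\lambda-T^{\pi_\theta}q_w\|_\infty,$$

$$\varepsilon_R=\sup_{\theta,\ \|w\|\le B,\ |\lambda|\le1}\ \min_{\|u\|\le R}\|q_u+\lambda-T^{\pi_\theta}q_w\|_\infty.$$

The minima exist by compactness. Both errors may be replaced by upper bounds throughout. Our $B$, $\kappa$ and $\varepsilon_B$ are the quantities $B_w$, $\kappa_{\mathcal Q(B_w),\Pi}$ and $\varepsilon_{\mathcal Q(B_w),\Pi}$ of Powell et al. [2025], whose definition is the case $R=B$.

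## 4 Algorithm Details

We analyze Algorithm 1 of Powell et al. [2025]. Put $\phi_i=\phi(s_i,a_i)$ and $\Lambda=I+\sum_{i=1}^N\phi_i\phi_i^\top$. For any real numbers $y_i$, Cauchy–Schwarz gives

$$\Big\|\sum_i y_i\phi_i\Big\|_{\Lambda^{-1}}=\max_{\|x\|_\Lambda\le1}\sum_i y_i\,x^\top\phi_i\le\sqrt N\max_i|y_i|. \tag{3}$$

### 4.1 Pessimistic Policy Evaluation

The critic's equality constraint determines its perturbation vector, which we write as

$$\xi_\theta(w,J)=w-\Lambda^{-1}\sum_i\phi_i\big(r_i-J+v_{w,\theta}(s_i')\big).$$

Given a parameter $C\ge0$, set $\beta=C+(\kappa+\varepsilon_R)\sqrt N$. At iteration $k$ the critic returns

$$(w_k,J_k)\in\arg\min\big\{J:\ \|w\|\le B,\ |J|\le1,\ \|\xi_{\theta_k}(w,J)\|_\Lambda\le\beta\big\}. \tag{4}$$

The feasible set is compact, so a minimizer exists whenever the set is nonempty.

### 4.2 Policy Update

Starting from $\theta_1=0$, the actor sets

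$$\theta_{k+1}=\theta_k+\eta w_k,\qquad \eta=\sqrt{\frac{\log A}{B^2K}},\qquad k=1,\dots,K.$$

Write $\pi_k=\pi_{\theta_k}$. The output $\pi_{\rm out}$ follows a uniformly chosen member of $\pi_1,\dots,\pi_K$, so $J^{\pi_{\rm out}}=\frac1K\sum_kJ^{\pi_k}$.

## 5 Main Results

Let $\Lambda_N=\Lambda/N$ and $\phi^{\mu^\pi}=\mathbb E_\pi[\phi]$. For a stationary comparator policy $\pi$, the guarantee of interest is

$$J^\pi-J^{\pi_{\rm out}}\le\underbrace{\frac{2C}{\sqrt N}\|\phi^{\mu^\pi}\|_{\Lambda_N^{-1}}}_{\text{uncertainty}}+\underbrace{2B\sqrt{\frac{\log A}{K}}}_{\text{optimization}}+\underbrace{\big(2\|\phi^{\mu^\pi}\|_{\Lambda_N^{-1}}+1\big)(\varepsilon_R+\kappa)}_{\text{misspecification}}. \tag{5}$$

Theorem 5.1 of Powell et al. [2025] asserts (5) with probability at least $1-2\delta$, for $R=B$, $K\ge\log A$ and a suitable $C=O(B\sqrt{d\log(KNB/\delta)})$. Our first result contains this statement for every choice of $C$.

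**Theorem 5.1.** *We always have $\varepsilon_B\ge1$. If $R=B$, then for every data set, every $C\ge0$ and every $K\ge1$, the programs (4) are feasible and (5) holds for all $\pi$.*

Our second result allows any radius. For $\delta\in(0,1)$, put

$$\Gamma_K=5\sqrt{d\log(4NK/\delta)}.$$

**Theorem 5.2.** *Let $R\ge B$. With probability at least $1-\delta$, simultaneously for all integers $K\ge\log A$ and all $C\ge R+B\Gamma_K$, the programs (4) are feasible and (5) holds for all $\pi$.*

Taking $R=B$ and $C=B+B\Gamma_K$ proves the original theorem a second time. A larger radius can remove the misspecification term without changing the order of $C$.

To illustrate this, call the MDP *linear* [Jin et al., 2020] if $r=\phi^\top\rho$ and $P(\cdot|s,a)=\phi(s,a)^\top\psi(\cdot)$. Here $\|\rho\|\le\sqrt d$, and $\psi$ is a vector of signed measures with $\|\int f\,d\psi\|\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.

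**Corollary 5.3.** *Suppose the MDP is linear, and that for each policy the equation $q^\pi+J^\pi=T^\pi q^\pi$ has a solution of span at most $c$. Take $B\ge(c+2)\sqrt d$, $K=\lceil N\log A\rceil$ and $\beta=7B\sqrt{d\log(4NK/\delta)}$. With probability at least $1-\delta$, for all $\pi$,*

$$J^\pi-J^{\pi_{\rm out}}\le14B\sqrt{\frac{d\log(4NK/\delta)}N}\;\|\phi^{\mu^\pi}\|_{\Lambda_N^{-1}}+\frac{2B}{\sqrt N}.$$

Thus $\tilde O(B^2C_*^2d\,\varepsilon^{-2})$ samples suffice for $\varepsilon$-optimality when an optimal policy $\pi$ has $\|\phi^{\mu^\pi}\|_{\Lambda_N^{-1}}\le C_*$, with $C_*\ge1$. The corollary is proved in Appendix B.

### 5.1 Comparison with prior work

The only earlier proof of (5) that we know is the one in Powell et al. [2025]. Our first proof bypasses all of its lemmas. Our second keeps its outline and shortens each component.

| Component | Powell et al. [2025] | Proof of Theorem 5.2 |
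|---|---|---|
| Sampling noise | Self-normalized inequality, its uniform version, a softmax Lipschitz lemma and covering numbers (Lemmas C.1, D.1, D.2, E.2, E.4, E.5) | One integral of (1), with a gradient bound |
| Critic | Performance difference lemma and separate expansions for feasibility and accuracy (Lemmas 6.1–6.3, C.2, C.3) | Stationarity and one identity used twice |
| Actor | KL divergence analysis (Lemmas C.4, E.1) | One telescoping sum of (1) |

The inequality $\varepsilon_B\ge1$ shows that the published closedness error cannot vanish, even in a linear MDP. The issue lies in the definition. The argument of Powell et al. [2025] does not exploit it, and they note that an adaptation of their analysis handles linear MDPs. Corollary 5.3 supplies a full proof of that application.

## 6 Analysis

### 6.1 Proof of Theorem 5.1

Fix any $\theta$, put $m=\mathbb E_{\pi_\theta}[\phi]$, and let $w$ maximize $m^\top w$ over $\|w\|\le B$. Take $\lambda=-1$. For every $\|u\|\le B$, (2) gives

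$$\|q_u-1-T^{\pi_\theta}q_w\|_\infty\ \ge\ \mathbb E_{\pi_\theta}[T^{\pi_\theta}q_w+1-q_u]\ =\ 1+J^{\pi_\theta}+m^\top(w-u)\ \ge\ 1.$$

Hence $\varepsilon_B\ge1$. When $R=B$, it follows from (3) that $\|\xi_{\theta_k}(0,0)\|_\Lambda=\|\sum_ir_i\phi_i\|_{\Lambda^{-1}}\le\sqrt N\le\beta$, so (4) is always feasible. Finally, the left side of (5) is at most $1$ and the right side is at least $\varepsilon_B\ge1$. ∎

### 6.2 Proof of Theorem 5.2

This proof does not use Theorem 5.1. Randomness enters only through the vector

$$X(w,\theta)=\sum_i\phi_i\big(v_{w,\theta}(s_i')-Pv_{w,\theta}(s_i,a_i)\big).$$

It is controlled by the following lemma, which is proved in Appendix A.

**Lemma 6.1.** *With probability at least $1-\delta$, we have $\|X(w,\theta)\|_{\Lambda^{-1}}\le\Gamma_K\|w\|$ for all integers $K\ge1$, all $w$ and all $\|\theta\|\le K$.*

We work on this event. It applies to every iterate, since $\|\theta_k\|\le\eta KB=\sqrt{K\log A}\le K$.

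Let $\|w\|\le B$, $\|u\|\le R$ and $J\in\mathbb R$. Substituting $\Lambda u=u+\sum_i\phi_iq_u(s_i,a_i)$ into the definition of $\xi$ gives

$$\Lambda\big(\xi_{\theta_k}(w,J)-(w-u)\big)=u-X(w,\theta_k)+\sum_i\phi_i\,\big(q_u+J-T^{\pi_k}q_w\big)(s_i,a_i).$$

Take $\Lambda^{-1}$-norms, and bound the three terms using $\Lambda\succeq I$, Lemma 6.1 and (3), respectively. Since $R+B\Gamma_K\le C$,

$$\|\xi_{\theta_k}(w,J)-(w-u)\|_\Lambda\le C+\sqrt N\,\|q_u+J-T^{\pi_k}q_w\|_\infty. \tag{6}$$

**Step 1: Pessimism.** Choose $\|w\|\le B$ and $|J|\le1$ with $\|q_w+J-T^{\pi_k}q_w\|_\infty\le\kappa$. By (6) with $u=w$, this pair is feasible for (4). Therefore $J_k$ exists, and by (2),

$$J_k\le J=J^{\pi_k}+\mathbb E_{\pi_k}[q_w+J-T^{\pi_k}q_w]\le J^{\pi_k}+\kappa. \tag{7}$$

**Step 2: Estimation error.** Write $q_k=q_{w_k}$ and $v_k=v_{w_k,\theta_k}$. Choose $\|u\|\le R$ with $\|q_u+J_k-T^{\pi_k}q_k\|_\infty\le\varepsilon_R$. Inequality (6) and the constraint in (4) give $\|w_k-u\|_\Lambda\le2\beta$. For any comparator $\pi$, (2) and Cauchy–Schwarz now yield

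$$\begin{aligned}
J^\pi-J_k&=\mathbb E_\pi[T^{\pi_k}q_k-J_k-v_k]\le\mathbb E_\pi[q_u-v_k]+\varepsilon_R\\
&\le\mathbb E_\pi[q_k-v_k]+2\beta\|\phi^{\mu^\pi}\|_{\Lambda^{-1}}+\varepsilon_R.
\end{aligned} \tag{8}$$

**Step 3: Summing over iterations.** Since $|q_k|\le B$, the actor's update and (1) give, for every $(s,a)$,

$$\log\frac{\pi_{k+1}(a|s)}{\pi_k(a|s)}=\eta q_k(s,a)-\log\sum_{a'}\pi_k(a'|s)e^{\eta q_k(s,a')}\ge\eta\big(q_k(s,a)-v_k(s)\big)-\frac{\eta^2B^2}2.$$

The left sides sum to at most $\log A$, because $\pi_1$ is uniform. Hence, pointwise,

$$\frac1K\sum_{k=1}^K(q_k-v_k)\le\frac{\log A}{\eta K}+\frac{\eta B^2}2\le2B\sqrt{\frac{\log A}K}.$$

Adding (7) and (8) and averaging over $k$, we obtain

$$J^\pi-J^{\pi_{\rm out}}\le2B\sqrt{\frac{\log A}K}+2\beta\|\phi^{\mu^\pi}\|_{\Lambda^{-1}}+\varepsilon_R+\kappa.$$

This is (5), by the definition of $\beta$ and the identity $\|\cdot\|_{\Lambda^{-1}}=N^{-1/2}\|\cdot\|_{\Lambda_N^{-1}}$. ∎

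## 7 Conclusion

The guarantee of Powell et al. [2025], as stated, follows from stationarity and Cauchy–Schwarz. Allowing a larger radius for Bellman backups makes it informative, and the resulting theorem follows from one regression identity and Hoeffding's lemma. We have not optimized the numerical constant in $\Gamma_K$. Like the original analysis, ours requires each policy's average reward to be independent of the initial state.

## A Proof of Lemma 6.1

Fix $K$. On the convex body $D=\{(x,w,\theta):\|x\|\le2N,\ \|w\|\le1,\ \|\theta\|\le K\}\subset\mathbb R^{3d}$, define

$$F(x,w,\theta)=x^\top X(w,\theta)-\tfrac12\|x\|_\Lambda^2,\qquad M=\max_DF.$$

At a fixed point of $D$,

$$e^F\le\prod_{i=1}^N\exp\Big(x^\top\phi_i\big(v_{w,\theta}(s_i')-Pv_{w,\theta}(s_i,a_i)\big)-\tfrac12(x^\top\phi_i)^2\Big).$$

Since $|v_{w,\theta}|\le1$, inequality (1) shows that the $i$th factor has mean at most $1$ given $(s_i,a_i)$ and the earlier tuples. Thus $\mathbb E\,e^F\le1$ at each point of $D$.

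To pass to the maximum, we need a crude Lipschitz bound. The gradients

$$\nabla_wv_{w,\theta}(s)=\mathbb E_{a\sim\pi_\theta(\cdot|s)}[\phi(s,a)],\qquad\nabla_\theta v_{w,\theta}(s)=\operatorname{Cov}_{a\sim\pi_\theta(\cdot|s)}[\phi(s,a)]\,w$$

have norm at most $1$ on $D$, so $\|\nabla_wF\|,\|\nabla_\theta F\|\le4N^2$. Also $\|X\|\le2N$ and $\Lambda\preceq(N+1)I$, so $\|\nabla_xF\|=\|X-\Lambda x\|\le6N^2$. Hence $F$ is $9N^2$-Lipschitz on $D$, which has diameter at most $5NK$.

Let $z^*$ maximize $F$ and put $t=(4NK)^{-3}$. The set $(1-t)z^*+tD$ lies in $D$ and has volume $t^{3d}\operatorname{vol}(D)$. On this set, $F\ge M-45N^3Kt\ge M-1$. Therefore

$$t^{3d}e^{M-1}\le\frac1{\operatorname{vol}(D)}\int_De^{F(z)}\,dz.$$

The right side has expectation at most $1$. Markov's inequality gives

$$\Pr\big(M>\Gamma_K^2/2\big)\le e\,(4NK)^{9d}\Big(\frac\delta{4NK}\Big)^{25d/2}\le\frac{e\delta}{(4K)^3}\le\frac\delta{2K^2}.$$

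These probabilities sum over $K\ge1$ to less than $\delta$. Suppose none of the events occurs, and let $\|w\|\le1$ and $\|\theta\|\le K$. The vector $x=\Lambda^{-1}X(w,\theta)$ has norm at most $2N$, so

$$\|X(w,\theta)\|_{\Lambda^{-1}}^2=2F(x,w,\theta)\le\Gamma_K^2.$$

The claim for all $w$ follows because $X$ is linear in $w$. ∎

## B Proof of Corollary 5.3

In a linear MDP, for bounded $v$ and $|\lambda|\le1$,

$$r+Pv-\lambda=q_u,\qquad\text{where}\quad u=\rho+\int(v-\lambda)\,d\psi\quad\text{and}\quad\|u\|\le(\|v\|_\infty+2)\sqrt d.$$

For a policy $\pi$, shift $q^\pi$ by a constant so that $\|q^\pi\|_\infty\le c$. Apply the display with $v(s)=\sum_a\pi(a|s)q^\pi(s,a)$ and $\lambda=J^\pi$. This gives $q^\pi=q_u$ with $\|u\|\le B$, so $\kappa=0$.

Next apply it with $v=v_{w,\theta}$ and $\|w\|\le B$. Since $B\ge2$, this gives $\varepsilon_R=0$ for $R=2B\sqrt d$. Finally,

$$R+B\Gamma_K\le7B\sqrt{d\log(4NK/\delta)}=\beta,$$

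so Theorem 5.2 applies with $C=\beta$ and yields the stated bound. ∎
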